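# The Exact Order of the PCA Eigen-Error under Independent, Equal-Variance Filtering Errors

Claude

*Autonomous unpublished manuscript*

**Abstract—** A distributed anomaly detector based on Principal Component Analysis (PCA) can save bandwidth by working with a perturbed copy of its $m\times n$ data matrix. Huang et al. bounded the resulting error in the covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and used their bound to tune the filters at the monitors. We sharpen this bound for perturbations whose entries are independent and centered, have one variance per column, and are either bounded by $\delta$ or Gaussian with variance at most $\delta^2$. For every data matrix, we show that the mean squared eigenvalue error is at most a constant times
$$\frac{\delta^2}{mn}\sum_i r_i\lambda_i+\delta^4\Big(1+\frac nm\Big),$$
where $r_i$ counts the indices $j\le\min(m,n)$ with $m(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2\le\delta^2|i-j|$. When the variances are equal and comparable to $\delta^2$, we prove a matching lower bound, again for every data matrix. There are no logarithmic losses and no conditions on rank, spectral gaps or aspect ratio. The earlier bound corresponds to $r_i=n$ and can be too large by a factor of order $\sqrt n$. For Gaussian or uniform errors we also give a high-probability bound that uses only the perturbed eigenvalues.

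## I. INTRODUCTION

Large networks are watched by many monitors, each of which produces a time series. PCA of the combined series can expose anomalies that no single monitor sees, but collecting every measurement is expensive. Huang et al. [1], [2] proposed that a monitor stay silent while its signal remains within a given *slack* of a prediction known to a central coordinator. Larger slacks save messages, but they also distort the eigenvalues from which the coordinator computes its detection threshold.

The main theorem of [1] quantifies this distortion through the Frobenius norm of the change in the covariance matrix. That norm charges for the noise between every pair of principal directions. However, noise between two directions with well-separated eigenvalues mostly rotates them and barely moves the eigenvalues. We therefore ask which pairs really contribute to the error.

**Our Contributions.** We work with independent, centered errors that are bounded or Gaussian and have one variance per monitor. We show that it suffices to charge for the pairs that pass an explicit *resonance* test. If the variances are equal, and comparable to the squared error bound in the bounded case, the resulting formula is also a lower bound for each individual data matrix (Theorem 1). In that setting no estimate of the mean squared error can improve on it by more than a constant factor, even one that uses the eigenvectors.

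For Gaussian or uniform errors we obtain a guarantee at any confidence level, which the coordinator can evaluate from its own data. For equal-variance Gaussian errors, its dependence on the confidence level is sharp as well (Theorem 2). We do not compute the absolute constants, so our improvement concerns the order of the error.

**Prior Work.** The analysis in [1], [2] belongs to stochastic perturbation theory [3] and rests on the inequalities of Hoffman–Wielandt and Mirsky [4]. Later work has improved classical perturbation bounds under structural conditions. O'Rourke, Vu and Wang [5] replace the dimension by the rank in the leading term of the singular value error, and Wang [6] locates the singular values of a low-rank matrix under Gaussian noise. Jirak and Wahl [7] control covariance eigenvalues by weighted sums of inverse gaps. Hrobat and Nakatsukasa [8] give second-order bounds for perturbations of commutator form. Ma, Yu and Drineas [9] study the effect of stochastic rounding on a separated cluster of small singular values.

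Two-sided results for general matrices are available at the edges of the spectrum. Bandeira et al. [10] compare the edges with those of a free model, and Hu, Song and Wu [11] determine the expected least singular value of a shifted Gaussian matrix up to constants. We know of no earlier two-sided estimate of the aggregate error that holds for every data matrix.

Our proofs borrow several ideas. The local scales $\eta_i$ below are values of a function introduced by Biane [12]. Our use of the cube of a spectral density is suggested by the link between free Fisher information and Wasserstein distance [13]. The compensating shift in Lemma 4 is a form of the method of characteristics for resolvents, as in [14]. Approximate integration by parts is used as in [15].

## II. PROBLEM DESCRIPTION AND BACKGROUND

The measurements of $n$ monitors over $m$ time steps form a deterministic real $m\times n$ matrix $Y$. The coordinator holds $\hat Y=Y-W$, where $W$ is the random filtering error. Let $\lambda_i$ and $\hat\lambda_i$ be the eigenvalues of $Y^TY/m$ and $\hat Y^T\hat Y/m$, in decreasing order. The *eigen-error* is
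$$\epsilon^*=\Big(\frac1n\sum_{i=1}^n(\hat\lambda_i-\lambda_i)^2\Big)^{1/2}.$$

**The Frobenius Bound.** In [1] the columns of $W$ are independent and radially symmetric, and column $i$ has i.i.d. centered entries of variance $\sigma_i^2$. For $m\ge2$ these conditions force the entries to be Gaussian, by Maxwell's characterization. Theorem 1 of [1] states that, with probability $1-o(m^{-3})$,
$$\epsilon^*\le2\sqrt{\frac{\bar\lambda'}m\sum_i\sigma_i^2}+\sqrt{\Big(\frac1m+\frac1n\Big)\sum_i\sigma_i^4},\tag{1}$$
where $\bar\lambda'$ is the mean of the $\hat\lambda_i$. If $\bar\lambda$ is the mean of the $\lambda_i$, then $\mathbb E\bar\lambda'=\bar\lambda+n^{-1}\sum_i\sigma_i^2$. So when all $\sigma_i=\delta$, the mean square of the right side of (1) has order
$$\frac{\delta^2n\bar\lambda}{m}+\delta^4\Big(1+\frac nm\Big).\tag{2}$$

**Our Problem.** We seek an explicit function of the spectrum that bounds $\mathbb E(\epsilon^*)^2$ from both sides. The second term of (2) turns out to be necessary. The gain lies in the first term, which [1] reports to be dominant in practice.

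## III. OUR APPROACH

Put $N=\min(m,n)$ and fix $\delta>0$. Call an ordered pair $i,j\le N$ *resonant* if
$$m\big(\sqrt{\lambda_i}-\sqrt{\lambda_j}\big)^2\le\delta^2|i-j|.$$
The intuition is that noise of size $\delta$, restricted to $k$ consecutive singular directions, has norm about $\delta\sqrt k$. A pair is resonant when the singular values between its two indices are spread over no more than this distance.

Let $r_i$ be the number of $j$ for which $(i,j)$ is resonant, so that $1\le r_i\le N$. Define
$$\mathcal E(\delta)^2=\frac{\delta^2}{mn}\sum_{i\le N}r_i\lambda_i+\delta^4\Big(1+\frac nm\Big).\tag{3}$$
Replacing each $r_i$ by $n$ gives (2).

The analysis has two parts. A deterministic part bounds resolvent traces in terms of the number of resonant pairs. It keeps the cancellation between eigenvalues on either side of a point, which avoids a logarithmic loss. A probabilistic part shows that a suitably shifted log-determinant is stable under the noise. On the real axis this preserves eigenvalue counts and gives the upper bound. Off the real axis it reveals a systematic drift and gives the lower bound.

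| Symbol | Meaning |
|---|---|
| $N,\ d$ | $\min(m,n)$ and $m+n$ |
| $\sigma_i^2,\ \delta_i$ | Error variance and error scale at monitor $i$ |
| $C,\ c$ | Positive absolute constants, which may change between lines |
| $\lesssim,\ \asymp$ | Inequality and equality up to such constants; subscripts mark other dependence |

TABLE I. Notation.

## IV. EIGEN-ERROR BOUNDS AND SLACK SELECTION

### A. Step 1: From filtering errors to eigen-error

We make two assumptions on $W$.

1. Its entries are independent and centered, and those in column $i$ have a common variance $\sigma_i^2$.
2. Either $|W_{ti}|\le\delta_i$ for all $t,i$, or all entries are Gaussian, in which case we set $\delta_i=\sigma_i$.

These cover both the model of Section II and the uniform errors used for slack allocation in [1].

**Theorem 1.** *Let $Y$ be any real $m\times n$ matrix, let $W$ satisfy Assumptions 1 and 2, and let $\delta\ge\max_i\delta_i$ be positive.*

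*(a) For every $p\ge2$, $\ \big(\mathbb E(\epsilon^*)^p\big)^{1/p}\le Cp^2\,\mathcal E(\delta)$.*

*(b) If $\sigma_1=\dots=\sigma_n\ge\theta\delta$ with $\theta>0$, then there is $c_\theta>0$, depending only on $\theta$, such that*
$$c_\theta\,\mathcal E(\delta)^2\le\mathbb E(\epsilon^*)^2\le C\,\mathcal E(\delta)^2\qquad\text{and}\qquad\Pr[\epsilon^*\ge c_\theta\mathcal E(\delta)]\ge c_\theta.$$

For high-confidence guarantees, put
$$\mathcal E_p=\mathcal E(\delta)+\delta\sqrt{\frac{p\lambda_1}{mn}}+\frac{\delta^2p}{m\sqrt n}.$$
Let $\hat{\mathcal E}_p$ be the same expression, including the counts $r_i$, computed from the $\hat\lambda_i$.

**Theorem 2.** *In the setting of Theorem 1(a), suppose that the entries of $W$ are Gaussian, or that those in each column $i$ are uniform on $[-\delta_i,\delta_i]$. For every $p\ge2$, with probability at least $1-e^{-p}$,*
$$\epsilon^*\le C\min(\mathcal E_p,\hat{\mathcal E}_p).$$
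*If the entries are Gaussian and all $\sigma_i=\delta$, then also $\Pr[\epsilon^*\ge c\,\mathcal E_p]\ge e^{-p}$ for every $p\ge C$.*

Both theorems are proved in the Appendix. The choice $p=4\log m$ gives failure probability $m^{-4}$. Its cost is at most of order $\delta\sqrt{\bar\lambda\log m/m}+\delta^2$, which is within the order of (1) for equal variances when $n\ge\log m$. The last assertion of Theorem 2 shows that the extra terms in $\mathcal E_p$ cannot be removed.

### B. Step 2: From an error tolerance to the slacks

**Homogeneous Slacks.** Suppose all errors are independent and uniform on $[-\delta,\delta]$. Given a tolerance $\epsilon$, let $\delta^\circ=\sup\{\delta:\mathcal E(\delta)\le\epsilon\}$. The counts $r_i$ are nondecreasing in $\delta$, so $\mathcal E(K\delta)\ge K\mathcal E(\delta)$ for $K\ge1$, and $\delta^\circ$ can be found by bisection.

By Theorem 1, every $\delta\le c\delta^\circ$ gives $\mathbb E(\epsilon^*)^2\le\epsilon^2$, and no $\delta\ge C\delta^\circ$ does. Thus $\delta^\circ$ is the best common slack up to an absolute factor, for every $Y$.

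**Heterogeneous Slacks.** A few monitors with large slacks can be charged separately.

**Corollary 1.** *Under Assumptions 1 and 2, for every $\delta>0$,*
$$\mathbb E(\epsilon^*)^2\lesssim\mathcal E(\delta)^2+\frac{\bar\lambda}m\sum_{\delta_i>\delta}\delta_i^2+\Big(\frac1m+\frac1n\Big)\sum_{\delta_i>\delta}\delta_i^4 .$$

*Proof.* Write $W=W'+W''$, where $W''$ holds the columns with $\delta_i>\delta$. Theorem 1(a) handles the passage from $Y$ to $Y'=Y-W'$. By the Hoffman–Wielandt inequality, the squared eigen-error between $Y'$ and $\hat Y$ is at most
$$\frac{C}{m^2n}\big(\|Y'^TW''\|_F^2+\|W''^TW''\|_F^2\big).$$
With sums taken over $\delta_i>\delta$, the two squared norms have expectations at most $mn(\bar\lambda+\delta^2)\sum\delta_i^2$ and $(3m^2+mn)\sum\delta_i^4$. Finally, $\delta^2\delta_i^2\le\delta_i^4$ in these sums. ∎

In the Gaussian case, letting $\delta\to0$ recovers the order of (1) in mean square. The best choice of $\delta$ is therefore never worse than (1) by more than a constant factor.

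## V. EVALUATION

We compare (3) with (2) analytically, on two families of spectra.

### A. A few dominant components

For every $k$ and every spectrum,
$$\mathcal E(\delta)^2\lesssim\frac{\delta^2}m\Big(k\bar\lambda+\sum_{j>k}\lambda_j\Big)+\delta^4\Big(1+\frac nm\Big).$$
To see this, note that pairs with $i,j\le k$ contribute at most $kn\bar\lambda$ to $\sum r_i\lambda_i$. Every other resonant pair $(i,j)$ contains an index $l>k$, and then $\lambda_i\le2\lambda_l+2\delta^2N/m$. These pairs contribute at most $4N\sum_{l>k}\lambda_l+2\delta^2N^3/m$, and $N^3\le m^2n$.

If the components beyond the $k$th carry at most a fraction $k/n$ of the variance, the factor $n$ in the first term of (2) becomes $k$.

### B. Full-rank spectra

Let $m\ge n$, and suppose that $\lambda_{i+1}\le e^{-a/n}\lambda_i$ for all $i<n$, with $a>0$ fixed. This includes power laws and equally spaced spectra. Then $|\sqrt{\lambda_i}-\sqrt{\lambda_j}|\gtrsim_a\sqrt{\lambda_i}\,|i-j|/n$. The resonance test gives $(r_i-1)\lambda_i\lesssim_a\delta^2n^2/m$, and hence
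$$\mathcal E(\delta)^2\asymp_a\frac{\delta^2\bar\lambda}m+\delta^4\qquad\text{for all }\delta>0.$$
The factor $n$ disappears, even when the noise is much larger than the gaps. The best common slack has order $\min\big(\sqrt\epsilon,\epsilon\sqrt{m/\bar\lambda}\big)$, whereas (2) allows only $\min\big(\sqrt\epsilon,\epsilon\sqrt{m/(n\bar\lambda)}\big)$. For small tolerances the ratio is $\sqrt n$.

## VI. CONCLUSION

For independent Gaussian or uniform errors of equal variance, a weighted count of resonant pairs determines the eigen-error of every data matrix up to absolute constants. The count can be made from the coordinator's own eigenvalues, and it justifies slacks larger than those from the Frobenius bound by a factor of up to order $\sqrt n$. For unequal variances we have proved upper bounds only. As in [1], independence of the filtering errors is a modeling assumption, and errors that are correlated in time are not covered.

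## APPENDIX: PROOFS

### A. Conventions

Rescale so that $\delta=1$, and replace $W$ by $-W$, so that $\hat Y=Y+W$. Let $s_i$ and $\hat s_i$, $i\le N$, be the singular values of $Y$ and $\hat Y$ in decreasing order. Put
$$Z^2=\sum_i(\hat s_i^2-s_i^2)^2,\qquad B^2=\sum_ir_is_i^2+Nd^2 .$$
Then $Z=m\sqrt n\,\epsilon^*$. Since $mn\le Nd\le2mn$, also $B\asymp m\sqrt n\,\mathcal E(1)$.

Write $X^\sharp=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. The $N$ largest eigenvalues of $Y^\sharp$ are the $s_i$, and the rest are nonpositive. Define the $d\times d$ matrices
$$P_1=\operatorname{diag}(I_m,0),\qquad P_2=\operatorname{diag}(0_m,\sigma_1^2,\dots,\sigma_n^2).$$
The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. We use four standard facts.

- **(F1)** The singular value vectors of $X$ and $X'$ differ by at most $\|X-X'\|$ in $\ell^\infty$ and by at most $\|X-X'\|_F$ in $\ell^2$. The same holds for ordered eigenvalues of real symmetric matrices [4].
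- **(F2)** $(\mathbb E\|W\|^p)^{1/p}\lesssim\sqrt{d+p}$ for $p\ge1$ [16, Thm. 4.4.5].
- **(F3)** If $f$ is rational, vanishes at infinity and has all its poles in the open lower half-plane, then $f^*(x)=\sup_{y\ge0}|f(x+\mathrm iy)|$ satisfies $\|f^*\|_{L^3(\mathbb R)}\lesssim\|\operatorname{Im}f\|_{L^3(\mathbb R)}$. This combines the theorems of M. Riesz and Hardy–Littlewood [17].
- **(F4)** A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^p}\lesssim\sqrt p\,\||\nabla f|\|_{L^p}$ for $p\ge2$ [18].

### B. From resonant pairs to local scales

Define $\eta_i>0$ by
$$\sum_{j\le N}\frac1{(s_i-s_j)^2+\eta_i^2}=1.\tag{4}$$
Then $1\le\eta_i^2\le N$. Call $(i,j)$ *$q$-resonant* if $(s_i-s_j)^2\le q|i-j|$. Put $b_i=s_i^2+N$, and let $R(q)$ be the sum of $b_i$ over all ordered $q$-resonant pairs $(i,j)$.

**Lemma 1.** *For $q\ge\frac12$ we have $R(q)\lesssim q^2R(\frac12)\lesssim q^2B^2$. Moreover, $B^2\asymp\sum_is_i^2\eta_i^2+Nd^2$.*

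*Proof.* Let $(i,i+k)$ be $q$-resonant with $k\ge1$, and set $h=\lfloor k/(32q)\rfloor$. Each consecutive gap occurs at most $h$ times on the left below, so
$$\sum_{l=i}^{i+k-h}(s_l-s_{l+h})\le h\sqrt{qk}.$$
At most $\sqrt{2hqk}\le k/4$ terms exceed $\sqrt{h/2}$, and there are at least $15k/16$ terms. Hence at least $k/2$ of these pairs $(l,l+h)$ are $\frac12$-resonant. Each has $b_i\le4qb_l$, because $s_i\le s_l+\sqrt{qN}$.

An index $l$ lies in at most $2k$ intervals $[i,i+k]$. Averaging over $l$ and summing over $i$ therefore gives
$$\sum_{i:\ (i,i+k)\ q\text{-resonant}}b_i\le16q\sum_{l:\ (l,l+h)\ \frac12\text{-resonant}}b_l.$$
Each $h$ arises from $O(q)$ values of $k$. Reversed pairs have no larger weight, and diagonal pairs are always resonant. Thus $R(q)\lesssim q^2R(\frac12)$. Also $R(1)=\sum r_is_i^2+O(N^3)$, so $R(\frac12)+Nd^2\asymp B^2$.

Since $N\sum\eta_i^2\le N^3$, it remains to show that $\sum b_i\eta_i^2\asymp R(\frac12)$.

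If $(i,j)$ is $\frac12$-resonant and $|i-j|=k$, the $k+1$ terms of (4) between $i$ and $j$ give $k+1\le k/2+\eta_i^2$. So $i$ has at most $4\eta_i^2$ such partners, and $R(\frac12)\le4\sum b_i\eta_i^2$.

For the converse, write (4) as
$$\eta_i^2=\sum_j\frac{\eta_i^2}{(s_i-s_j)^2+\eta_i^2}.$$
The terms with $|i-j|\le\eta_i^2/8$ total at most $1+\eta_i^2/4$. For any other term, put $x=\eta_i^2/|i-j|$ and $q_{ij}=(s_i-s_j)^2/|i-j|$. For every $\kappa>0$ the term is at most
$$\min(1,x/q_{ij})\le\kappa x^{3/2}+\min(1,\kappa^{-2}q_{ij}^{-3}).$$
The sum of $x^{3/2}$ over these $j$ is $O(\eta_i^2)$. Taking $\kappa$ to be a small constant gives $\eta_i^2\lesssim1+\sum_{j\ne i}\min(1,q_{ij}^{-3})$. Consequently
$$\sum_ib_i\eta_i^2\lesssim\sum_{r\ge0}8^{-r}R(2^r)\lesssim R(\tfrac12).\qquad∎$$

### C. From local scales to resolvent traces

**Lemma 2.** *Let $w_1,\dots,w_N\in\mathbb C$ have imaginary parts $\beta_j>0$. Suppose that $|\operatorname{Re}w_j-s_j|\le\beta_j$ and $\sum_l|s_l-w_j|^{-2}\le1$ for every $j$. Then*
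$$\sum_j|x-w_j|^{-2}\le16\qquad(x\in\mathbb R),\tag{5}$$
*and for all complex $\xi_j$ with $|\xi_j|\le1$,*
$$\sum_i\sup_{y\ge0}\Big|\sum_j\frac{\xi_js_j}{\bar w_j-s_i-\mathrm iy}\Big|^2\lesssim\sum_js_j^2\beta_j^2+N^3.\tag{6}$$

*Proof.* For real $x$ we have $|s_j-w_j|\le\sqrt2\,|x-w_j|$. If $w_l$ is the point closest to $x$, the triangle inequality gives $|s_j-w_l|\le4|x-w_j|$ for every $j$. This proves (5).

Next fix an index set $J$ and real $\xi_j\in[-1,1]$. Put
$$f(z)=\sum_{j\in J}\frac{\xi_j}{\bar w_j-z},\qquad\rho_j(x)=\frac{\beta_j}{|x-w_j|^2},\qquad\rho=\sum_{j\in J}\rho_j.$$
On the real line, $|\operatorname{Im}f|\le\rho$. Expand $\rho^3$ and single out a factor with the largest $\beta_j$. By (5),
$$\int\rho^3\le3\sum_{j\in J}\int\rho_j\Big(\sum_{l:\ \beta_l\le\beta_j}\rho_l\Big)^2\lesssim\sum_{j\in J}\beta_j^2.$$
Also by (5), $|f'|\le16$ on the closed upper half-plane, so $f^*$ is 16-Lipschitz. Since $\rho_i\ge1/(5\beta_i)$ on $[s_i-\beta_i,s_i+\beta_i]$, we obtain
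$$f^*(s_i)^2\lesssim\beta_i^2+\int(f^*)^2\rho_i.$$
Summing, and using Hölder's inequality and (F3),
$$\sum_{i\in J}f^*(s_i)^2\lesssim\sum_{j\in J}\beta_j^2+\|f^*\|_{L^3}^2\|\rho\|_{L^3}\lesssim\sum_{j\in J}\beta_j^2.\tag{7}$$
Separating real and imaginary parts extends (7) to complex $\xi_j$.

To insert the weights, take $S\in2^{\mathbb Z}$ and $J=\{j:S/2\le s_j<4S\}$. Consider the indices $i$ with $S\le s_i<2S$. For $j\notin J$,
$$s_j\le2|s_j-s_i|\le6|w_j-s_i|,$$
so these $j$ contribute $O(N)$ to the inner sum in (6). For $j\in J$, apply (7) with coefficients $\xi_js_j/(4S)$. Now sum over $S$, noting that each $j$ lies in at most three sets $J$. If $s_i=0$, the whole inner sum is $O(N)$. ∎

Define
$$F_i=\eta_i+\sup_{y\ge\eta_i}\ \max_{P\in\{I,P_1,P_2\}}\big|\operatorname{tr}P(Y^\sharp-s_i-\mathrm iy)^{-1}\big|.$$

**Lemma 3.** $\sum_is_i^2F_i^2\lesssim B^2$.

*Proof.* Fix $P$, and let $z=s_i+\mathrm iy$ with $y\ge\eta_i$. The trace equals $\sum_{j\le d}a_j/(\mu_j-z)$, where the $\mu_j$ are the eigenvalues of $Y^\sharp$ in decreasing order, and the weights $a_j\in[0,1]$ do not depend on $z$. We have $s_i\le|\mu_j-z|$ for $j>N$, and $|s_i-s_j|\le|s_j-z|$ for $j\le N$. Hence $s_i$ times the trace is
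$$\sum_{j\le N}\frac{a_js_j}{s_j-z}+O(d).$$
Put $w_j=s_j+\mathrm i\eta_j$, and replace each denominator by $\bar w_j-z$. By Cauchy–Schwarz and (4), the square of the change is at most
$$\Big(\sum_j\frac1{|s_j-z|^2}\Big)\sum_j\frac{s_j^2\eta_j^2}{|w_j-s_i|^2}\le\sum_j\frac{s_j^2\eta_j^2}{|w_j-s_i|^2}.$$
By (4) again, the right side sums over $i$ to $\sum_js_j^2\eta_j^2$. Now apply (6) and Lemma 1. ∎

### D. Stability of a shifted log-determinant

Let $M$ be an invertible complex symmetric matrix with $\operatorname{Im}M\preceq0$. Its eigenvalues lie in the closed lower half-plane. Put $L(M)=\operatorname{tr}\log M$, using the branch with argument in $(-3\pi/2,\pi/2)$. This function is holomorphic near $M$, and its differential is $K\mapsto\operatorname{tr}M^{-1}K$. For real $M$, the number of negative eigenvalues is $-\operatorname{Im}L(M)/\pi$.

An entry $\alpha=(t,j)$ of $W$ corresponds to the position $(k,l)=(t,m+j)$ of $W^\sharp$. We write $\sigma_\alpha=\sigma_j$ and $E_\alpha=e_ke_l^T+e_le_k^T$.

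**Lemma 4.** *There is an absolute constant $\nu_0>0$ with the following property. Let $H$ be an invertible complex symmetric $d\times d$ matrix, and suppose that $G_0=H^{-1}$ has $\nu:=\|G_0\|_F\le\nu_0$. Put*
$$g_1=\operatorname{tr}P_1G_0,\quad g_2=\operatorname{tr}P_2G_0,\quad g_3=\sum_\alpha\sigma_\alpha^2(G_0)_{kl}^2,\quad T=g_2P_1+g_1P_2.$$
*Assume that $\operatorname{Im}H\preceq0$ and $\operatorname{Im}(H+T)\preceq0$. Let*
$$\ell_*=L(H+T+W^\sharp)-L(H)-g_1g_2,$$
*with $\ell_*=\infty$ if the first matrix is singular. Then*

*(a) $\Pr[|\ell_*|\ge1]\lesssim e^{-1/\nu}$;*

*(b) $\mathbb E|\ell_*-\zeta|\ge\frac12|\zeta+g_3|-C\nu^{7/3}$ for every $\zeta\in\mathbb C$.*

*Proof.* For $\tau\in[0,1]$ and $X\in\mathbb R^{m\times n}$, set
$$M=H+\tau T+X^\sharp,\qquad G=M^{-1},\qquad\ell=L(M)-L(H)-\tau g_1g_2.$$
Give matrices the Hilbert norm $(\|K\|_F^2+|\operatorname{tr}P_1K|^2+|\operatorname{tr}P_2K|^2)^{1/2}$, which is at most $\sqrt3\|K\|_*$. In the product of this space with $\mathbb C$, let
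$$V=\big(\nu^{-1}(G-G_0),\ \ell\big),\qquad U=|V|^2.$$
Put $U=\infty$ where $M$ is singular. On $\{U\le4\}$ we have $\|G\|_F\le3\nu$. In particular $\{U\le1\}$ is closed, and $V$ is smooth near it. Write $\partial_\alpha=\partial/\partial X_\alpha$ and
$$\mathcal L=\partial_\tau+\tfrac12\sum_\alpha\sigma_\alpha^2\partial_\alpha^2.$$

*Derivatives.* We have
$$\partial_\alpha^rG=(-1)^rr!\,G(E_\alpha G)^r,\qquad\partial_\alpha^r\ell=(-1)^{r-1}(r-1)!\operatorname{tr}(GE_\alpha)^r.$$
Let $\gamma_k=|Ge_k|$, so that $|G_{kk}|\le\gamma_k$ and $|G_{kl}|\le\min(\gamma_k,\gamma_l)$. Expanding $E_\alpha$ gives
$$|\partial_\alpha\ell|\lesssim|G_{kl}|,\qquad|\partial_\alpha^2\ell|\lesssim\gamma_k\gamma_l,\qquad|\partial_\alpha^3\ell|\lesssim\gamma_k\gamma_l|G_{kl}|,$$
$$\|\partial_\alpha G\|_*\lesssim\gamma_k\gamma_l,\qquad\|\partial_\alpha^2G\|_*\lesssim(\gamma_k+\gamma_l)\gamma_k\gamma_l,$$
$$\|\partial_\alpha^3G\|_*\lesssim(\gamma_k+\gamma_l)\gamma_k\gamma_l|G_{kl}|+\gamma_k^2\gamma_l^2.$$
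Put $t_\alpha=|G_{kl}|+\gamma_k\gamma_l/\nu$. On $\{U\le4\}$ it follows that
$$\sum_\alpha t_\alpha^2\lesssim\nu^2,\quad|\partial_\alpha V|\lesssim t_\alpha,\quad|\partial_\alpha^2V|\lesssim\nu t_\alpha,\quad|\partial_\alpha^3V|\lesssim\nu t_\alpha^2.\tag{8}$$

Let $h_a=\operatorname{tr}P_a(G-G_0)$ for $a=1,2$. Using
$$\sum_\alpha\sigma_\alpha^2E_\alpha GE_\alpha=(\operatorname{tr}P_2G)P_1+(\operatorname{tr}P_1G)P_2+\sum_\alpha\sigma_\alpha^2G_{kl}E_\alpha$$
and the definition of $T$, we find
$$\mathcal LG=G\Big(h_2P_1+h_1P_2+\sum_\alpha\sigma_\alpha^2G_{kl}E_\alpha\Big)G,\qquad\mathcal L\ell=-h_1h_2-\sum_\alpha\sigma_\alpha^2G_{kl}^2.$$
On $\{U\le4\}$ the matrix in parentheses has norm $O(\nu)$, so $\|\mathcal LG\|_*\lesssim\nu^3$. On that set, therefore,
$$|\mathcal LV|\lesssim\nu^2,\qquad\mathcal L\ell=-g_3+O(\nu^2\sqrt U).\tag{9}$$
By the product rule, the derivative bounds in (8) and the first bound in (9) also hold with $U$ in place of $V$.

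*Changing one entry.* Start from a point with $U\le1$, and add $v\in[-2,2]$ to $X_\alpha$. The new inverse is $(I+vGE_\alpha)^{-1}G$, and $\|vGE_\alpha\|\le\frac12$. So $\gamma_k$ and $\gamma_l$ change by at most a factor of 2. Since $|\partial_\alpha G_{kl}|\le2\gamma_k\gamma_l$, the entry $G_{kl}$ changes by $O(\nu t_\alpha)$. Thus, for small $\nu_0$,
$$t_\alpha\text{ changes by a bounded factor, and }U\text{ changes by }O(\nu).\tag{10}$$
In particular the new point has $U\le4$.

*Interpolation.* For a smooth function $f(\tau,X)$ with bounded derivatives,
$$\frac{\mathrm d}{\mathrm d\tau}\mathbb Ef(\tau,\sqrt\tau W)=\mathbb E(\mathcal Lf)(\tau,\sqrt\tau W)+O\Big(\sum_\alpha\mathbb E\sup_{|v|\le2}\big|\partial_\alpha^3f(\tau,\sqrt\tau W+v\mathbf 1_\alpha)\big|\Big),\tag{11}$$
where $\mathbf 1_\alpha$ is the matrix unit at $\alpha$. Indeed, the chain rule gives
$$\mathbb E\partial_\tau f+\frac1{2\sqrt\tau}\sum_\alpha\mathbb EW_\alpha\partial_\alpha f.$$
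In the Gaussian case, integration by parts yields (11) with no remainder. In the bounded case, condition on the other entries, let $\phi$ be $\partial_\alpha f$ as a function of $X_\alpha$, and put $A=\sup_{[-1,1]}|\phi''|$. Taylor's formula gives
$$\mathbb EW_\alpha\phi(\sqrt\tau W_\alpha)=\sqrt\tau\sigma_\alpha^2\phi'(0)+O(\tau A),\qquad\phi'(0)=\mathbb E\phi'(\sqrt\tau W_\alpha)+O(A).$$
These prove (11).

*Part (a).* Fix a smooth positive function $\psi$ with $\psi(x)=e^x$ for $x\le-1$ and $\psi(x)=1$ for $x\ge0$. Its first three derivatives are $O(\psi)$. For $0<\kappa\le1$, let $f=\psi((U-\kappa)/\nu)$, with $f=1$ where $U=\infty$.

The derivatives of $f$ vanish outside $\{U\le1\}$. By (8) and (9),
$$|\mathcal Lf|\lesssim f,\qquad|\partial_\alpha^3f|\lesssim f\,t_\alpha^2/\nu^2.$$
By (10), the supremum in (11) is at most $Cf\,t_\alpha^2\nu^{-2}\mathbf 1_{\{U\le4\}}$, evaluated at $v=0$. Summing over $\alpha$ gives $\frac{\mathrm d}{\mathrm d\tau}\mathbb Ef\le C\,\mathbb Ef$. At $\tau=0$ we have $U=0$. Grönwall's and Markov's inequalities now yield
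$$\Pr[U(\tau,\sqrt\tau W)\ge\kappa]\lesssim e^{-\kappa/\nu}\qquad(0\le\tau\le1).\tag{12}$$
Taking $\kappa=\tau=1$ proves (a).

*Part (b).* Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty]$. Take $f=\chi(U)\ell$, extended by zero. By (8) and (9), $|\mathcal Lf|\lesssim\nu^2$ and $|\partial_\alpha^3f|\lesssim\nu t_\alpha^2$. By (10), the remainder in (11) is $O(\nu^3)$.

Where $U<\nu^{2/3}$, (9) gives $\mathcal Lf=-g_3+O(\nu^{7/3})$. By (12), the complementary event has probability $O(\nu)$. Integrating (11), we find that at $\tau=1$
$$\mathbb E\chi(U)\ell=-g_3+O(\nu^{7/3}),\qquad\mathbb E\chi(U)=1-O(\nu).$$
Since $|g_3|\le\nu^2$, it follows that
$$\mathbb E\chi(U)(\ell-\zeta)=-(\zeta+g_3)\,\mathbb E\chi(U)+O(\nu^{7/3}).$$
This implies (b). ∎

### E. Proof of Theorem 1(a)

Fix $i\le N$ and $u\ge\max(3,\nu_0^{-2})F_i$. Choose an orthonormal eigenbasis of $Y^\sharp$, ordered by decreasing eigenvalue $\mu_j$. Let $J$ act as $+1$ on the first $i-1$ vectors and as $-1$ on the rest. The real matrix
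$$H=Y^\sharp-s_iI+uJ$$
has exactly $i-1$ positive eigenvalues, and its eigenvalues have moduli $|\mu_j-s_i|+u$. With $z=s_i+\mathrm iu$,
$$\nu^2\le\sum_j|\mu_j-z|^{-2}=u^{-1}\operatorname{Im}\operatorname{tr}(Y^\sharp-z)^{-1}\le F_i/u.$$
In the same basis, the $j$th eigenvalues of $H^{-1}$ and $(Y^\sharp-z)^{-1}$ differ by at most $\sqrt2\,u|\mu_j-z|^{-2}$. Hence $|g_1|,|g_2|\le3F_i$, and so $\|T\|\le u$.

Here $T$ and $g_1g_2$ are real. If $|\ell_*|<1$, then
$$H+T+W^\sharp=\hat Y^\sharp-s_iI+(uJ+T)$$
is invertible and has as many negative eigenvalues as $H$. Its $i$th largest eigenvalue is therefore negative, and (F1) gives $\hat s_i-s_i\le2u$. Letting $J$ act as $+1$ on the first $i$ vectors instead gives $\hat s_i-s_i\ge-2u$ in the same way. By Lemma 4(a),
$$\Pr[|\hat s_i-s_i|>2u]\lesssim\exp\big(-\sqrt{u/F_i}\big).$$
Integrating this tail gives $\|\hat s_i-s_i\|_{L^p}\lesssim p^2F_i$.

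By (F1), $|\hat s_i^2-s_i^2|\le2s_i|\hat s_i-s_i|+\|W\|^2$. Minkowski's inequality, (F2) and Lemma 3 give
$$\|Z\|_{L^p}\lesssim p^2\Big(\sum_is_i^2F_i^2\Big)^{1/2}+\sqrt N(d+p)\lesssim p^2B.\qquad∎$$

### F. Proof of Theorem 1(b)

Let $\sigma\in[\theta,1]$ be the common standard deviation, and let $\Delta^2=\mathbb EZ^2$. Since $\mathbb E\sum_j(\hat s_j^2-s_j^2)=mn\sigma^2$, Cauchy–Schwarz gives
$$Nd^2\lesssim_\theta\Delta^2.\tag{13}$$

Let $K$ be a large constant depending only on $\theta$. Define
$$y_i=KF_i,\qquad z_i=s_i+\mathrm iy_i,\qquad\omega_i=\sum_{j\le N}\frac1{s_j-z_i},\qquad\omega_i'=\sum_{j\le N}\frac1{(s_j-z_i)^2}.$$
By (4) and $y_i\ge\eta_i$,
$$1\le\eta_i^2\le y_i\operatorname{Im}\omega_i\le y_i|\omega_i|\le N.\tag{14}$$

*An algebraic inequality.* We claim that
$$|\omega_i^2+\omega_i'|\ge|\omega_i|^2/3.\tag{15}$$
Put $a=y_i\omega_i$ and $b=\operatorname{Im}a\ge1$. The term $j=i$ contributes $-1$ to $y_i^2\omega_i'$, and the other terms have total modulus $b-1$. Also
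$$|a^2-1|^2=(|a|^2-1)^2+4b^2.$$
Thus $b-1\le|a^2-1|/2$, and $|a^2-1|\ge\max(|a|^2-1,2)\ge2|a|^2/3$. This proves (15).

*The drift at one point.* Let $\mathcal I=\{i:s_i|\omega_i|\ge Kd\}$. Fix $i\in\mathcal I$ and drop the subscript. By (14), $y\le s/K$ and $1/y\le|\omega|$. We apply Lemma 4 to $H=Y^\sharp-zI$. The definition of $F_i$ gives $\nu^2\le1/K$ and $\|T\|\le y/K$, so its hypotheses hold. Moreover,
$$\nu^2\le|\omega|/y+d/s^2\le2|\omega|^2.$$

Let $u_j,v_j$ be the singular vectors of $Y$. The eigenvectors of $Y^\sharp$ for $\pm s_j$ are $(u_j,\pm v_j)/\sqrt2$. The remaining null vectors are supported in one block. Consequently
$$g_1=\tfrac12\omega+O(d/s),\qquad g_2=\tfrac12\sigma^2\omega+O(d/s),$$
$$g_3=\frac{\sigma^2}4\sum_j\Big(\frac1{s_j-z}+\frac1{s_j+z}\Big)^2=\frac{\sigma^2}4\omega'+O\Big(\frac N{ys}\Big).$$
The first two errors are $O(|\omega|/K)$, and the last is $O(|\omega|^2/K)$. In particular $\|T\|\lesssim|\omega|$. Since $\|G_0T\|\le1/K$,
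$$L(H+T)-L(H)=\operatorname{tr}G_0T+O(\|G_0T\|_F^2)=2g_1g_2+O(|\omega|^2/K).$$
Therefore $\Lambda_i:=L(H+T+W^\sharp)-L(H+T)$ equals $\ell_*-\zeta$ for a deterministic number $\zeta=\sigma^2\omega^2/4+O(|\omega|^2/K)$. By Lemma 4(b) and (15), for large $K$,
$$\mathbb E|\Lambda_i|\ge\Big(\frac{\sigma^2}{24}-CK^{-1/6}\Big)|\omega_i|^2\ge\frac{\theta^2}{48}|\omega_i|^2.\tag{16}$$

*From the drift to the eigen-error.* We have $H+T=Y^\sharp-\operatorname{diag}(z'I_m,z''I_n)$, where $z'$ and $z''$ lie within $y_i/K$ of $z_i$. Let $w_i$ be the square root of $z'z''$ with $w_i=z_i+O(y_i/K)$. For large $K$ we have $|w_i-z_i|\le y_i/2$. It follows that
$$\operatorname{Re}w_i\ge s_i/2,\qquad|\operatorname{Re}w_i-s_i|\le\operatorname{Im}w_i\le2y_i,\qquad\sum_j|s_j-w_i|^{-2}\le4/K\le1.$$
For $i\notin\mathcal I$, put $w_i=s_i+\mathrm i\eta_i$. The points $w_i$ then satisfy the hypotheses of Lemma 2.

For $i\in\mathcal I$, the determinant of $H+T+X^\sharp$ is a fixed nonzero multiple of $\prod_j(s_j(Y+X)^2-w_i^2)$, where $s_j(\cdot)$ denotes the $j$th singular value. Each factor lies in the open lower half-plane. Following $X$ continuously from $0$ to $W$ gives
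$$\Lambda_i=\sum_j\big[\log(\hat s_j^2-w_i^2)-\log(s_j^2-w_i^2)\big].$$
For each realization of $W$, choose $|\xi_i|=1$ with $\xi_i\Lambda_i=|\Lambda_i|$, and put
$$\Phi(x)=\sum_{i\in\mathcal I}\xi_is_i^2\log(x-w_i^2).$$
For $t\ge0$ we have $|t+w_i|\ge s_i/2$, so (5) gives $|\Phi''(t^2)|\le64$. Also
$$\Phi'(s_j^2)=\sum_{i\in\mathcal I}\frac{\xi_is_i}{2w_i}\Big(\frac{s_i}{s_j-w_i}-\frac{s_i}{s_j+w_i}\Big).$$
The coefficients $\xi_is_i/(2w_i)$ have modulus at most 1, and the second fractions contribute $O(N)$. Applying (6) at $y=0$ to the complex conjugate of the rest, and then Lemma 3, gives $\sum_j|\Phi'(s_j^2)|^2\lesssim_\theta B^2$. By Taylor's formula,
$$\sum_{i\in\mathcal I}s_i^2|\Lambda_i|=\sum_j\big[\Phi(\hat s_j^2)-\Phi(s_j^2)\big]\lesssim_\theta BZ+Z^2.$$
Take expectations and use (16). Indices outside $\mathcal I$ have $s_i^2|\omega_i|^2\le K^2d^2$, so with (13) we obtain
$$\sum_{i\le N}s_i^2|\omega_i|^2\lesssim_\theta B\Delta+\Delta^2.\tag{17}$$

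Let $S=\sum_is_i^2\eta_i^2$. If $S\le Nd^2$, then Lemma 1 and (13) give $B\lesssim_\theta\Delta$. Otherwise $S\gtrsim B^2$. In that case (14), Cauchy–Schwarz, Lemma 3 and (17) give
$$B^4\lesssim S^2\le\Big(\sum_is_i^2y_i^2\Big)\Big(\sum_is_i^2|\omega_i|^2\Big)\lesssim_\theta B^2(B\Delta+\Delta^2),$$
and again $B\lesssim_\theta\Delta$. Finally, $\mathbb EZ^4\lesssim B^4$ by part (a). The Paley–Zygmund inequality for $Z^2$ gives the probability bound. ∎

### G. Proof of Theorem 2

Put $B_p=B+s_1\sqrt p+p$, and define $\hat B$ and $\hat B_p$ in the same way from the $\hat s_i$. Then $B_p\asymp m\sqrt n\,\mathcal E_p$ and $\hat B_p\asymp m\sqrt n\,\hat{\mathcal E}_p$.

*Concentration.* In both cases $W$ is an entrywise 1-Lipschitz image of a standard Gaussian matrix. For uniform entries, the map is $x\mapsto\delta_i(2\Pr[N(0,1)\le x]-1)$. By (F1), $Z$ is a locally Lipschitz function of that Gaussian matrix, with $|\nabla Z|\le2\hat s_1\le2s_1+2\|W\|$. Theorem 1(a), (F2) and (F4) give
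$$\|Z\|_{L^p}\lesssim B+\sqrt p\,\big(s_1+\sqrt{d+p}\big)\lesssim B_p.$$
By Markov's inequality, $Z\le C_0B_p$ with probability at least $1-e^{-p}$, where $C_0$ is absolute.

*Passing to the perturbed spectrum.* Fix $K\ge1$ and put $x_i=|\hat s_i-s_i|$. For a resonant pair $(i,j)$, let $k=\max(|i-j|,1)$.

If $x_i,x_j\le K\sqrt k$, the pair is $9K^2$-resonant for $\hat s$, and $s_i^2\le2\hat s_i^2+2K^2N$. By Lemma 1 applied to $\hat s$, such pairs contribute $O(K^4\hat B^2)$ to $\sum r_is_i^2$.

Otherwise some $l\in\{i,j\}$ has $k<x_l^2/K^2$. For a given $l$ there are at most $5x_l^2/K^2$ such pairs, and each has $s_i^2\le2s_l^2+2N$. Since $\sum s_l^2x_l^2\le Z^2$, they contribute $O(Z^2/K^2+N^3)$.

Thus $B\lesssim K^2\hat B+Z/K$. In addition, $s_1^2\le\hat s_1^2+Z$ gives $s_1\sqrt p\le\hat s_1\sqrt p+Kp+Z/K$. Hence, for every realization,
$$B_p\le C\big(K^2\hat B_p+Z/K\big).$$
On the event $Z\le C_0B_p$, taking $K=\max(1,2CC_0)$ gives $Z\lesssim\hat B_p$.

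*Sharpness.* Suppose the entries are standard Gaussian. Then $\hat s_1\ge s_1+u_1^TWv_1$, and the last term is standard normal. For large $p$ it exceeds $\sqrt p$ with probability at least $e^{-p}$, and on that event $Z\ge2s_1\sqrt p+p$. By Theorem 1(b), also $\Pr[Z\ge cB]\ge e^{-p}$ for large $p$. The larger of these two thresholds is at least $cB_p$. ∎
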